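\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}

\title{The Minimax Estimation Error of Multi-class Positive and Unlabeled Learning for All Priors and Sample Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constraint multi-class positive and unlabeled learning (CMPU) trains a classifier from samples of several positive classes and an unlabeled sample. Its existing estimation error bound requires a margin condition on every hypothesis and comes with no lower bound. We first remove the condition, for arbitrary hypothesis classes and bounded losses. We then determine the minimax estimation error under the loss used by CMPU, over hypothesis classes of a given size. The upper and lower bounds agree up to an absolute constant for every number of classes, vector of priors, collection of sample sizes and failure probability at most $1/10$. The optimal rate is attained by a pivoted variant of CMPU, which spends the unlabeled sample on a suitably chosen class and constrains how often that class is predicted. The upper bound extends to all classes with a finite uniform entropy integral. There are problems on which the error of the pivoted method tends to zero while that of CMPU does not, whatever its constraint factor.
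\end{abstract}

\noindent\textbf{Keywords:} Positive and Unlabeled Learning, Multi-class Classification, Estimation Error, Minimax Rate

\section{Introduction}

When a corpus for named entity recognition (NER) is annotated with a dictionary, some tokens receive one of $C$ entity types and the others receive nothing. Multi-class positive and unlabeled (PU) learning is a model of such data. The learner knows the class priors $\pi_0,\dots,\pi_C$. It sees $n_i$ instances of each positive class $i\ge1$ and $n_U$ unlabeled instances, but no labeled instance of the negative class $0$.

For this problem, Zhang, Cen and Zhang \cite{cmpu} proposed CMPU, which keeps the estimated negative risk above $\lambda$ times the estimated positive risk. Their main result \cite[Theorem 3.2]{cmpu} is an estimation error bound with one Rademacher complexity for each sample. For a finite hypothesis class $\cH$, a fixed $\lambda$ and failure probability $\delta$, its leading terms have order
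\begin{equation}\label{old}
\sum_{i=1}^C\pi_i\sqrt{\frac{D}{n_i}}+\sqrt{\frac{D}{n_U}},\qquad D=\ln\frac{e|\cH|}{\delta}.
\end{equation}

However, two difficulties remain. First, the theorem assumes that the negative risk of every $f\in\cH$ exceeds $\lambda$ times its positive risk by a margin $\alpha>0$. This fails as soon as the model can label every token as a non-entity. Second, it is not known how far \eqref{old} is from the best possible bound. The question matters most when classes are numerous, priors are skewed and samples are unequal, as they are in NER.

We resolve both. Put $n_0=0$, $\cY=\{0,\dots,C\}$, and
\begin{equation}\label{vm}
v_i=\pi_i(1-\pi_i),\qquad m_j=\sum_{i\ne j}\min\{\pi_i,\pi_j\}.
\end{equation}
For $I\subseteq\cY$, let $K(I)$ be the maximum of $\sum_{i\in I}v_it_i$ over $t\in[0,1]^I$ subject to $\sum_{i\in I}n_i(1-\pi_i)t_i^2\le D$. We prove that the minimax estimation error over classes of size $|\cH|$ is, up to an absolute constant,
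\begin{equation}\label{headline}
\min\left\{K(\cY),\ \min_{j\in\cY}\left[K(\cY\setminus\{j\})+\sqrt{\frac{m_jD}{n_U}}\right]\right\}.
\end{equation}
The term $K(I)$ is the price of learning the classes in $I$ from their own samples. The unlabeled sample can take the place of one class $j$, which need not be the negative class, at a price governed by the \emph{overlap} $m_j$.

Our contributions are the following.
\begin{itemize}
\item We bound the estimation error of CMPU with no margin condition and with a complexity term free of $\lambda$ (Theorem \ref{th:cmpu}). The bias term in this bound cannot be reduced.
\item We introduce pivoted CMPU and prove that it attains \eqref{headline} (Theorem \ref{th:upper}). For infinite classes, an entropy integral takes the place of $\ln|\cH|$.
\item We prove that no learner improves on \eqref{headline} by more than an absolute constant (Theorem \ref{th:lower}). A single class is hard for all priors and sample sizes.
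\end{itemize}

\section{Related Work}

\subsection{Distantly Supervised NER}
Peng et al.\ \cite{peng} treat dictionary annotations as binary PU data, one entity type at a time. Zhou et al.\ \cite{zhou} use a multi-class risk with confidence scores. CMPU \cite{cmpu} is the closest work to ours, and we keep its sampling model and its loss.

\subsection{PU Learning}
Unbiased PU risk estimation is due to du Plessis et al.\ \cite{duplessis}. Kiryo et al.\ \cite{kiryo} introduce the non-negative correction, together with the argument based on a uniform margin that is followed in \cite{lu,cmpu}. Niu et al.\ \cite{niu} compare upper bounds for the three binary estimators that each omit one of the positive, negative and unlabeled samples. Their comparison is the binary precursor of our choice of pivot. Upper bounds for multi-class PU learning appear in \cite{xu,shu} and, after CMPU, in \cite{csmpu}, whose bound again adds one term per sample as in \eqref{old}.

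The lower bounds that we know of concern two classes. For a known prior, Mansouri and Ben-David \cite{mansouri} show that the positive and unlabeled sample complexities have order $d/\varepsilon^2$ up to logarithms, where $d$ is the VC dimension. Coudray et al.\ \cite{coudray} obtain minimax rates in the one-sample model, in terms of the labeling propensity. With full supervision, optimal rates that depend on the best risk were recently obtained for two classes \cite{mqz} and, up to logarithms, for many classes \cite{li}. When one class dominates, the factor $\sqrt{m_j}$ for that class is an instance of this small-risk effect. In general $m_j$ can be small although every classifier has a large risk, and a different argument is needed. To our knowledge, neither the rate \eqref{headline} nor the role of the overlap has been identified before.

Several of our tools are borrowed. Symmetrizing several samples jointly is standard in multi-task learning \cite{maurer}. The quantity $K$ is a weighted form of the interpolation functional used by Montgomery-Smith \cite{ms} for Rademacher sums. We also use peeling \cite{gk} and the methods of Assouad and Fano \cite{tsybakov}.

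\section{Methodology}

This section fixes the model, defines the new learner and states the guarantees.

\subsection{Learning Setup}
Let $C\ge1$ and let all priors be positive and known. Write $P_i$ for the distribution of the feature $x\in\cX$ in class $i$, and $P=\sum_{i\in\cY}\pi_iP_i$. We observe $n_i\ge1$ draws from each $P_i$ with $i\ge1$, and $n_U\ge1$ draws from $P$, all independent. Their empirical measures are $\hat P_i$ and $\hat P_U$. We write $Q\varphi=\int\varphi\,dQ$ and set $n_0=0$, $\hat P_0=0$. To avoid measurability questions, hypothesis classes are countable or pointwise separable. As in \cite{cmpu}, minimizers are assumed to exist. An approximate minimizer adds its optimization error to the bounds.

Given a loss $\ell$, put $\ell_i^f(x)=\ell(f(x),i)$. The risk is $R=R_P^++R_N^-$, where
\[
R_P^+(f)=\sum_{i=1}^C\pi_iP_i\ell_i^f,\qquad
R_N^-(f)=\pi_0P_0\ell_0^f=P\ell_0^f-\sum_{i=1}^C\pi_iP_i\ell_0^f .
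\]
Substituting empirical measures for $P,P_1,\dots,P_C$ gives unbiased estimators $\hat R_P^+$ and $\hat R_N^-$. The unbiased and constraint objectives are
\[
\hat R_{MPU}=\hat R_P^++\hat R_N^-,\qquad
\hat R_{CMPU}=\hat R_P^++\max\{\lambda\hat R_P^+,\hat R_N^-\}.
\]
The value $\lambda=0$ gives the correction of \cite{kiryo}. Let $f^*$ and $\hat f_{CMPU}$ minimize $R$ and $\hat R_{CMPU}$ over $\cH$.

In \cite{cmpu}, $f(x)=(f_0(x),\dots,f_C(x))$ is a probability vector, and the loss is its mean absolute error (MAE) against the one-hot label. This equals $\frac{2}{C+1}(1-f_y(x))$. Except in Theorem \ref{th:cmpu}, which allows any bounded loss, we use the rescaled MAE
\begin{equation}\label{mae}
\ell(f(x),y)=1-f_y(x).
\end{equation}
We identify a label with its one-hot vector, so \eqref{mae} includes the zero-one loss.

To measure complexity, view $f\in\cH$ as the function $(x,y)\mapsto f_y(x)$. Let $N(\varepsilon,\cH)$ be the supremum, over finitely supported distributions $Q$ on $\cX\times\cY$, of the $\varepsilon$-covering number of $\cH$ in $L_2(Q)$ with centers in $\cH$. Define
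\[
d_\cH(r)=\left(\int_0^1\sqrt{1+\ln N(t\sqrt r,\cH)}\,dt\right)^2,\qquad 0<r\le1 .
\]
This function is non-increasing and at least $1$, and $r\,d_\cH(r)$ is non-decreasing. For a finite class, $d_\cH(r)\le1+\ln|\cH|$. For a class of pseudo-dimension $p\ge1$, $d_\cH(r)\lesssim p\ln(e/r)$ by \cite{haussler}. Throughout, $\lesssim$ and $\asymp$ hide absolute constants only.

\subsection{Pivoted CMPU Learning}\label{s:method}

\noindent\textbf{The pivot.} The unlabeled sample can eliminate any one class from the risk. We call that class the pivot. We also allow the value $j=\varnothing$, meaning no pivot, with $g_\varnothing\equiv0$ and $\cY\setminus\{\varnothing\}=\cY$. For every classifier $g$ and every $j\in\cY\cup\{\varnothing\}$,
\begin{equation}\label{pivot}
R(g)=P(1-g_j)+\sum_{i\in\cY\setminus\{j\}}\pi_iP_i(g_j-g_i).
\end{equation}
Let $\hat R_j(g)$ be the right side with $\hat P_U,\hat P_i$ in place of $P,P_i$. Then $\hat R_0=\hat R_{MPU}$. The other estimators drop the term of class $0$ and accept a bias of at most $\pi_0$.

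Let $D:(0,1]\to[1,\infty)$ be non-increasing. We identify a number with a constant function. With $v_i,m_j$ from \eqref{vm}, define
\begin{align}
K_D(I)&=\max\left\{\sum_{i\in I}v_it_i:\ t\in[0,1]^I,\ \sum_{i\in I}\frac{n_i(1-\pi_i)}{D(1-\pi_i)}\,t_i^2\le1\right\},\notag\\
u_j&=\sqrt{m_jD(m_j)/n_U}\quad(j\in\cY),\qquad u_\varnothing=0,\notag\\
\Psi(D)&=\min_{j\in\cY\cup\{\varnothing\}}\big\{K_D(\cY\setminus\{j\})+u_j\big\}.\label{psi}
\end{align}
For constant $D$, $\Psi(D)$ is \eqref{headline}.

\medskip\noindent\textbf{The constraint.} Fix a class $a$ of largest prior, put $\rho=1-\pi_a$, and let $\bar g$ be the classifier that always predicts $a$. For $j\in\cY$ put
\[
\phi_j(g)=g_j\quad(j\ne a),\qquad \phi_a(g)=1-g_a.
\]
The unlabeled term of $\hat R_j(g)$ has variance at most $P\phi_j(g)/n_U$, so we would like $P\phi_j(g)$ to be small. It need not be small at $f^*$, and we therefore enlarge the class. For $j\in\cY\setminus\{a\}$, let $L_j=\{i\ne j:\pi_i\ge\pi_j\}$, which contains $a$. Let $T_jf$ share the weight of label $j$ equally among the labels in $L_j$:
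\[
(T_jf)_j=0,\qquad (T_jf)_i=f_i+\frac{\mathbf 1\{i\in L_j\}}{|L_j|}f_j\quad(i\ne j).
\]
Let $T_a$ and $T_\varnothing$ be the identity, and put $\cG_j=\cH\cup T_j\cH\cup\{\bar g\}$. Lemma \ref{l:comp} shows that $\cG_j$ always contains a classifier that is as good as $f^*$ and has $P\phi_j\le2m_j$. A constraint at this scale thus excludes nothing that we need.

\medskip\noindent\textbf{The learner.} Pivoted CMPU computes $\hat g$ as follows.
\begin{enumerate}
\item If $\Psi(D)\ge\rho/2$, return $\bar g$.
\item Otherwise choose a minimizer $j$ in \eqref{psi}, taking $\varnothing$ whenever it is a minimizer.
\item Return a minimizer of $\hat R_j$ over those $g\in\cG_j$ that satisfy
\begin{align}
\hat P_U\phi_j(g)&\le6m_j&&\text{if }j\ne\varnothing,\label{c1}\\
\hat P_a(1-g_a)&\le6\rho&&\text{if }j\ne a\text{ and }\pi_a>1/2.\label{c2}
\end{align}
\end{enumerate}
The classifier $\bar g$ is always feasible. The first two steps depend only on the priors, the sample sizes and $D$.

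\subsection{Theoretical Results}
Theorem \ref{th:cmpu} concerns the original method. Theorems \ref{th:upper} and \ref{th:lower} are our main results. The proofs are in the Appendix.

With independent uniform signs $\xi$, define the pooled Rademacher complexity
\[
\mathfrak R=\E\sup_{f\in\cH}\left[\sum_{i=1}^C\frac{\pi_i}{n_i}\sum_{k=1}^{n_i}\xi_{ik}(\ell_i^f-\ell_0^f)(x_k^{P_i})+\frac1{n_U}\sum_{k=1}^{n_U}\xi_k\ell_0^f(x_k^U)\right].
\]

\begin{Theorem}[CMPU without a margin]\label{th:cmpu}
Let $\cH$ be any class, let $0\le\ell\le C_\ell$, and let $\lambda\ge0$. Put $\alpha^*=R_N^-(f^*)-\lambda R_P^+(f^*)$, which may have either sign. For any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R(\hat f_{CMPU})-R(f^*)\le2\mathfrak R+4C_\delta s_n+\big[(1+\lambda)C_\delta s_n-\alpha^*\big]_+,
\]
where $C_\delta=C_\ell\sqrt{\ln(2/\delta)/2}$ and $s_n^2=\sum_{i=1}^C\pi_i^2/n_i+1/n_U$.
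\end{Theorem}

Splitting the supremum bounds $\mathfrak R$ by the weighted sum of the complexities of the loss classes that occur in the proof of \cite[Theorem 3.2]{cmpu}. Also $s_n\le\sum_{i\ge1}\pi_i/\sqrt{n_i}+1/\sqrt{n_U}$. Hence the rate of that theorem needs only $\alpha^*\ge0$, a condition on one hypothesis. Closure under negation, the exponential remainder and the factor $\lambda$ in the complexity term all disappear.

\begin{Theorem}[Estimation error bound]\label{th:upper}
There is an absolute constant $c_0$ with the following property. Let the loss be \eqref{mae}, let $\delta\in(0,1)$, and let $D$ be a finite non-increasing function with $D(r)\ge d_\cH(r)+\ln(1/\delta)$ for all $r$. For all class-conditional distributions, with probability at least $1-\delta$, pivoted CMPU satisfies
\[
R(\hat g)-R(f^*)\le c_0\,\Psi(D).
\]
For a finite class one may take $D=\ln(e|\cH|/\delta)$.
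\end{Theorem}

For $D=d_\cH+\ln(1/\delta)$ we have $rD(r)\le D(1)$. The choice $j=0$ and the Cauchy--Schwarz inequality then give
\[
\Psi(D)\le\sqrt{D(1)\sum_{i=1}^C\frac{\pi_i^2}{n_i}}+\sqrt{\frac{D(1)}{n_U}},
\]
so the new rate never exceeds \eqref{old} with complexity $D(1)$.

For the lower bound, let $\cX_d=\{1,\dots,d\}\times\cY\times\cY$, and let $\cH_d$ consist of the $2^d$ classifiers
\[
h_\sigma(s,y_+,y_-)=y_{\sigma_s},\qquad\sigma\in\{+,-\}^d .
\]

\begin{Theorem}[Minimax lower bound]\label{th:lower}
Fix any $C\ge1$, $d\ge1$, priors, sample sizes and $\delta\in(0,1/10]$. Consider any learner on $\cX_d$, which may be randomized and may return a classifier $\hat f$ outside $\cH_d$. There are class-conditional distributions for which $\cH_d$ contains a Bayes classifier $f^*$ and, with probability greater than $\delta$,
\[
R(\hat f)-R(f^*)\ge\frac{1}{1100}\,\Psi\big(d+\ln(1/\delta)\big).
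\]
\end{Theorem}

Since $\Psi(2D)\le\sqrt2\,\Psi(D)$, the best estimation error that can be guaranteed with probability $1-\delta$ for all classes of size $2^d$ is $\asymp\Psi(d+\ln(1/\delta))$.

\section{Examples}

We evaluate the rate in three regimes and then examine the constraint factor, the pivot and the entropy integral.

\subsection{Impact of Priors and Sample Sizes}
Here $D$ is a number.

\medskip\noindent\textbf{Rare entities.} Let $\pi_+=1-\pi_0\le1/2$, and let $n_i\ge2D$ for $i\ge1$. Then $m_0=\pi_+$, and the constraints $t_i\le1$ are redundant for $i\ge1$. Every choice $j\ne0$ costs at least $v_0\ge\pi_+/2$, and $K_D(\cY)\le2\pi_+$. Therefore
\[
\Psi(D)\asymp\min\left\{\pi_+,\ \sqrt{D\sum_{i=1}^C\frac{\pi_i^2}{n_i}}+\sqrt{\frac{\pi_+D}{n_U}}\right\}.
\]
The two terms improve on those of \eqref{old} by factors of up to $\sqrt C$ and $1/\sqrt{\pi_+}$.

\medskip\noindent\textbf{Abundant positive data.} As $n_1,\dots,n_C\to\infty$, $\Psi(D)$ tends to $\min\{v_0,\sqrt{m_0D/n_U}\}$. If $\pi_0$ is the smallest prior, then $m_0=C\pi_0$. For $\varepsilon$ below a small constant times $v_0$, the number of unlabeled instances needed for error $\varepsilon$ is then $\asymp C\pi_0D/\varepsilon^2$. It is linear in the number of positive classes even though $\pi_0$ and $|\cH|$ are held fixed.

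\medskip\noindent\textbf{Two classes.} For $C=1$ and $\pi=\pi_1$, uniformly in $\pi\in(0,1)$,
\[
\Psi(D)\asymp\min\left\{\pi(1-\pi),\ \sqrt{\pi(1-\pi)D\left(\frac{\pi}{n_1}+\frac1{n_U}\right)}\right\}.
\]

\subsection{Impact of the Constraint Factor and the Pivot}

\begin{Proposition}\label{p:cmpu}
Each statement below holds for a class of two classifiers, one of which is a Bayes classifier.

(i) For every $\lambda>0$ and every small $\eta>0$, there is a distribution with $-\alpha^*=\lambda/(2+2\lambda)$ on which $R(\hat f_{CMPU})-R(f^*)=-\alpha^*-\eta$ with probability tending to one as the sample sizes grow.

(ii) For every $n\ge4$, there is a problem with $C=2$, $n_1=1$ and $n_2=n_U=n$ such that $\Psi(D)\le3\sqrt{D/n}$ for every number $D\ge1$. On this problem, with probability at least $1/4$, the minimizers of $\hat R_{MPU}$ and of $\hat R_{CMPU}$ for every $\lambda\ge0$ have estimation error at least $1/4$.
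\end{Proposition}

By (i), the term $[-\alpha^*]_+$ in Theorem \ref{th:cmpu} is sharp, and CMPU can be inconsistent for any fixed $\lambda>0$. By (ii), no tuning of $\lambda$ attains the minimax rate.

\subsection{Impact of Infinite Classes}
For pseudo-dimension $p$, Theorem \ref{th:upper} applies with $D(r)\asymp p\ln(e/r)+\ln(1/\delta)$. The logarithm depends only on the priors. Up to constants, it affects only the unlabeled term and a class with prior above $1/2$. It cannot be removed in general.

\begin{Proposition}\label{p:vc}
Let $C=1$, let $d\ge1$ and $M\ge16$ be integers, and let $\pi_0=2/(M+2)$. There is a class of VC dimension $d$ on which every learner has worst-case expected estimation error at least $\pi_0/4$, for every $n_1$ and every $n_U\le d(M+2)(\ln M)/9$.
\end{Proposition}

Here $m_0=\pi_0$. At the largest permitted $n_U$, the lower bound has order $\sqrt{m_0\,d\ln(e/m_0)/n_U}$, which is the order of the unlabeled term in Theorem \ref{th:upper} at constant confidence.

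\section{Conclusion}
We have removed the margin condition from the analysis of CMPU and determined the minimax estimation error of multi-class PU learning up to an absolute constant. A constraint on the empirical problem is part of the optimal method, with its scale set by the overlap of the priors.

The matching bounds concern the MAE and zero-one losses, and the worst class of a given size. A particular class may be easier. Like \cite{cmpu}, we assume known priors, independent samples and global minimization. Our learner may return a relabeled member of $\cH$ or a constant classifier. We have not studied its training cost or its behavior on annotated corpora.

\begin{thebibliography}{99}
\bibitem{bousquet} O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.}, 334:495--500, 2002.
\bibitem{coudray} O. Coudray, C. Keribin, P. Massart, and P. Pamphile. Risk bounds for PU learning under Selected At Random assumption. arXiv:2201.06277, 2022.
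\bibitem{duplessis} M. C. du Plessis, G. Niu, and M. Sugiyama. Analysis of learning from positive and unlabeled data. In \emph{NeurIPS}, 2014.
\bibitem{gk} E. Gin\'e and V. Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. \emph{Ann. Probab.}, 34:1143--1216, 2006.
\bibitem{haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 69:217--232, 1995.
\bibitem{kiryo} R. Kiryo, G. Niu, M. C. du Plessis, and M. Sugiyama. Positive-unlabeled learning with non-negative risk estimator. In \emph{NeurIPS}, 2017.
\bibitem{li} X. Li, A. Han, J. Jiang, and J. Gao. Optimistic rates for multiclass PAC learning. arXiv:2608.10869, 2026.
\bibitem{lu} N. Lu, T. Zhang, G. Niu, and M. Sugiyama. Mitigating overfitting in supervised classification from two unlabeled datasets: A consistent risk correction approach. In \emph{AISTATS}, 2020.
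\bibitem{mansouri} F. Mansouri and S. Ben-David. Learning from positive and unlabeled examples: Finite size sample bounds. arXiv:2507.07354, 2025.
\bibitem{mqz} M. E. Mathiasen, J. Qian, and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.
\bibitem{maurer} A. Maurer. Bounds for linear multi-task learning. \emph{J. Mach. Learn. Res.}, 7:117--139, 2006.
\bibitem{ms} S. J. Montgomery-Smith. The distribution of Rademacher sums. \emph{Proc. Amer. Math. Soc.}, 109:517--522, 1990.
\bibitem{niu} G. Niu, M. C. du Plessis, T. Sakai, Y. Ma, and M. Sugiyama. Theoretical comparisons of positive-unlabeled learning against positive-negative learning. In \emph{NeurIPS}, 2016.
\bibitem{peng} M. Peng, X. Xing, Q. Zhang, J. Fu, and X. Huang. Distantly supervised named entity recognition using positive-unlabeled learning. In \emph{ACL}, 2019.
\bibitem{shu} S. Shu, Z. Lin, Y. Yan, and L. Li. Learning from multi-class positive and unlabeled data. In \emph{ICDM}, 2020.
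\bibitem{tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{vw} A. van der Vaart and J. A. Wellner. A local maximal inequality under uniform entropy. \emph{Electron. J. Stat.}, 5:192--203, 2011.
\bibitem{xu} Y. Xu, C. Xu, C. Xu, and D. Tao. Multi-positive and unlabeled learning. In \emph{IJCAI}, 2017.
\bibitem{csmpu} M. Zhang, J. Li, C. Hua, and Y. Yang. Cost-sensitive unbiased risk estimation for multi-class positive-unlabeled learning. arXiv:2510.25226, 2025.
\bibitem{cmpu} Y. Zhang, M. Cen, and H. Zhang. Constraint multi-class positive and unlabeled learning for distantly supervised named entity recognition. arXiv:2504.04963, 2025.
\bibitem{zhou} K. Zhou, Y. Li, and Q. Li. Distantly supervised named entity recognition via confidence-based multi-class positive and unlabeled learning. In \emph{ACL}, 2022.
\end{thebibliography}

\section*{Appendix}
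After collecting notation, we prove five lemmas. The first four serve the upper bound and the fifth serves the lower bound. The proofs of the theorems and propositions follow.

\subsection*{Basic Notations}
\begin{center}
\begin{tabular}{llll}
\toprule
Notation & Meaning & Notation & Meaning\\
\midrule
$a$ & a class of largest prior & $\rho$ & $1-\pi_a=R(\bar g)$\\
$v_i$ & $\pi_i(1-\pi_i)$ & $m_j$ & $\sum_{i\ne j}\min\{\pi_i,\pi_j\}$\\
$\nu_i$ & $n_i(1-\pi_i)$ & $k_i$ & $K_D(\{i\})$\\
\bottomrule
\end{tabular}
\end{center}
Thus $k_0=v_0$, and $k_i=v_i\min\{1,\sqrt{D(1-\pi_i)/\nu_i}\}$ for $i\ge1$. By its definition, $K_D(I)$ is non-decreasing in $I$ and in $D$, and it is subadditive in $I$. Dividing a feasible $t$ by $\sqrt2$ shows that $K_{2D}\le\sqrt2K_D$. We also have
\begin{equation}\label{facts}
v_j\le m_j\le1,\qquad m_a=\rho,\qquad \pi_j\le m_j\quad(j\ne a).
\end{equation}
The first inequality follows from $\min\{\pi_i,\pi_j\}\ge\pi_i\pi_j$, and the last from the summand $i=a$.

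\subsection*{Lemmas}

\begin{Lemma}\label{l:comp}
For every $j\in\cY\cup\{\varnothing\}$ there is $g^\circ\in\cG_j$ with $R(g^\circ)\le\min\{R(f^*),\rho\}$ and, if $j\ne\varnothing$, with $P\phi_j(g^\circ)\le2m_j$.
\end{Lemma}
\begin{proof}
Write $f=f^*$. If $R(f)>\rho$, take $\bar g$, for which every $\phi_j$ vanishes. Now let $R(f)\le\rho$. For $j=\varnothing$, take $f$. For $j=a$, take $f$ again, since
\[
P(1-f_a)\le\pi_aP_a(1-f_a)+\rho\le R(f)+\rho\le2m_a .
\]
For any other $j$, take $f$ if $Pf_j\le2m_j$. Otherwise take $T_jf$, for which $\phi_j$ vanishes. We have $\sum_{i\in L_j}\pi_iP_if_j\ge Pf_j-\sum_{i\notin L_j}\pi_i$ and $\sum_{i\notin L_j}\pi_i+|L_j|\pi_j=m_j+\pi_j$. Hence, by \eqref{facts},
\[
R(f)-R(T_jf)=\frac1{|L_j|}\sum_{i\in L_j}\pi_iP_if_j-\pi_jP_jf_j\ge\frac{Pf_j-m_j-\pi_j}{|L_j|}\ge0.\qedhere
\]
\end{proof}

\begin{Lemma}\label{l:ent}
For all $j$ and $r$, $d_{\cG_j}(r)\le12\,d_\cH(r)$.
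\end{Lemma}
\begin{proof}
Let $j\in\cY\setminus\{a\}$. Pointwise, $|(T_jf)_y-(T_jf')_y|\le|f_y-f'_y|+|f_j-f'_j|$. If $Q'$ is the image of $Q$ under $(x,y)\mapsto(x,j)$, the $L_2$ norms therefore satisfy
\[
\|T_jf-T_jf'\|_Q\le\|f-f'\|_Q+\|f-f'\|_{Q'}\le2\|f-f'\|_{(Q+Q')/2}.
\]
So $N(\varepsilon,\cG_j)\le3N(\varepsilon/2,\cH)$, which also holds when $T_j$ is the identity. Now use $1+\ln(3N)\le3(1+\ln N)$ and rescale the variable of integration by $2$.
\end{proof}

\begin{Lemma}\label{l:dev}
Let $D$ be as in Theorem \ref{th:upper} and fix $j$. In (ii) and (iii), $\hat Q$ is the empirical measure of $n$ independent draws from $Q$, and $r\in(0,1]$ satisfies $D(r)\le nr$. Each conclusion below holds with probability at least $1-\delta/7$.
\begin{enumerate}
\item[(i)] For independent $X_1,\dots,X_n$, fixed labels $y_k$ and fixed weights $w_k$,
\[
\sup_{g\in\cG_j}\Big|\sum_kw_k\big(g_{y_k}(X_k)-\E g_{y_k}(X_k)\big)\Big|\lesssim\|w\|_2\sqrt{D(1)}.
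\]
\item[(ii)] A fixed $\varphi:\cX\to[0,1]$ with $Q\varphi\le2r$ satisfies $\hat Q\varphi\le6r$.
\item[(iii)] Fix $y\in\cY$, and let $\cF$ be $\{g_y:g\in\cG_j\}$ or $\{1-g_y:g\in\cG_j\}$. Every $\varphi\in\cF$ with $\hat Q\varphi\le6r$ satisfies $|\hat Q\varphi-Q\varphi|\lesssim\sqrt{rD(r)/n}$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Every value of $D$ is at least $1+\ln(1/\delta)$, so $e^{-2D(r)}\le\delta/7$ for all $r$.

(i) Symmetrize and condition on the $X_k$. The resulting Rademacher process is sub-Gaussian for the metric $\|w\|_2\|g-g'\|_{L_2(Q_w)}$, where $Q_w$ puts mass $w_k^2/\|w\|_2^2$ at $(X_k,y_k)$. Its diameter is at most $\|w\|_2$, as is its expected absolute value at any one $g$. Dudley's entropy bound and Lemma \ref{l:ent} show that the expected supremum is $\lesssim\|w\|_2\sqrt{D(1)}$. By McDiarmid's inequality, the supremum exceeds its mean by $\|w\|_2\sqrt{D(1)}$ with probability at most $e^{-2D(1)}$.

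(ii) Since $e^t\le1+(e-1)t$ on $[0,1]$, Markov's inequality gives
\[
\Pr(\hat Q\varphi>6r)\le e^{-6nr+2(e-1)nr}\le e^{-2nr}\le e^{-2D(r)}.
\]

(iii) We use two published inequalities. Let $Z$ be the supremum of $|\hat Q\varphi-Q\varphi|$ over a subclass of $\cF$ on which $Q\varphi^2\le\beta\le1$. Theorem 2.1 of \cite{vw} with envelope $1$, or Dudley's bound when $\beta=1$, gives
\[
\E Z\lesssim\sqrt{\beta\,d_{\cG_j}(\beta)/n}+d_{\cG_j}(\beta)/n .
\]
Bousquet's inequality \cite{bousquet} implies that $Z\le2\E Z+\sqrt{2\beta x/n}+4x/(3n)$ with probability at least $1-e^{-x}$.

For $k\ge0$, let $Z_k$ be the supremum over $\cF_k=\{\varphi\in\cF:Q\varphi\le2^kr\}$. Apply both inequalities with $\beta=\min\{2^kr,1\}$ and $x=2D(r)+k+1$. Lemma \ref{l:ent} gives $d_{\cG_j}(\beta)\le12D(r)$, and by assumption $D(r)/n\le\sqrt{rD(r)/n}\le r$. Outside an event of probability $e^{-2D(r)}\sum_{k\ge0}e^{-k-1}\le\delta/7$, we obtain
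\[
Z_k\le c_1(k+1)2^{k/2}\sqrt{rD(r)/n}\qquad\text{for all }k\ge0,
\]
with $c_1$ absolute. Let $\hat Q\varphi\le6r$, and let $k$ be least with $\varphi\in\cF_k$. If $k\ge1$, then
\[
2^{k-1}r<Q\varphi\le6r+c_1(k+1)2^{k/2}r.
\]
So $k$ is bounded by an absolute constant, and the bound on $Z_k$ proves the claim.
\end{proof}

\begin{Lemma}\label{l:split}
For every number $D\ge1$ and every $I\subseteq\cY$, there is $S\subseteq I$ with $0\notin I\setminus S$ such that
\[
\sum_{i\in S}v_i\le K_D(I),\qquad D\sum_{i\in I\setminus S}\frac{v_i^2}{\nu_i}\le K_D(I)^2 .
\]
\end{Lemma}
\begin{proof}
If $\sum_{i\in I}\nu_i\le D$, then $t\equiv1$ is feasible and we take $S=I$. Otherwise put $t_0=1$ and $t_i=\min\{1,\tau v_i/\nu_i\}$ for $i\ge1$. By continuity there is $\tau>0$ with $\sum_{i\in I}\nu_it_i^2=D$. Let $S=\{i\in I:t_i=1\}$ and $V=\sum_{i\in I\setminus S}v_i^2/\nu_i$. Since $t$ is feasible,
\[
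K_D(I)\ge\sum_{i\in I}v_it_i=\sum_{i\in S}v_i+\tau V.
\]
Since $\nu_it_i\le\tau v_i$, we also have $D\le\tau K_D(I)$. Thus $DV\le\tau VK_D(I)\le K_D(I)^2$.
\end{proof}

The lower bound uses the following object. A \emph{design} is a finite set of cells $c$. Each cell has base masses $(b_{ci})_{i\in\cY}$, perturbations $(\theta_{ci})_{i\in\cY}$ and a leader $y(c)\in\arg\max_ib_{ci}$, subject to
\begin{equation}\label{design}
|\theta_{ci}|\le b_{ci},\qquad\sum_cb_{ci}\le v_i,\qquad\theta_{ci}\,\theta_{c,y(c)}\le0\quad\text{for }i\ne y(c).
\end{equation}
With $0/0=0$, its \emph{gap} and \emph{cost} are
\[
\Gamma=\sum_c|\theta_{c,y(c)}|,\qquad
\mathcal I=\sum_{i\in\cY}\frac{n_i}{\pi_i}\sum_c\frac{\theta_{ci}^2}{b_{ci}}+n_U\sum_c\frac{(\sum_i\theta_{ci})^2}{\sum_ib_{ci}} .
\]

\begin{Lemma}\label{l:design}
For every number $D\ge1$ there is a design with $\mathcal I\le3D$ and $\Gamma\ge\Psi(D)/3$.
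\end{Lemma}
\begin{proof}
Choose $j\in\cY$ with $k_j$ largest. Put $K'=K_D(\cY\setminus\{j\})$ and $\gamma=\min\{k_j,u_j\}$. The choices $j$ and $\varnothing$ in \eqref{psi}, with subadditivity, give $\Psi(D)\le K'+\gamma$. It suffices to construct two designs of cost at most $3D$, with gaps at least $\gamma$ and $K'/2$.

\emph{First design.} Use one cell with $b_i=\min\{v_i,v_j\}$, leader $j$, $\theta_j=\gamma$, and $\theta_i=0$ for $i\ne j$. Since $\gamma\le v_j$, conditions \eqref{design} hold, and the gap is $\gamma$. The first part of the cost is $\nu_j(\gamma/v_j)^2$, which is at most $D$ because $\gamma\le k_j$. For $i\ne j$,
\[
v_i\ge\tfrac12\min\{\pi_i,1-\pi_i\}\ge\tfrac12\min\{\pi_i,\pi_j\},
\]
and the same final bound holds for $v_j$. Hence $\sum_ib_i\ge m_j/2$, and the second part of the cost is at most $2n_Uu_j^2/m_j=2D$.

\emph{Second design.} Let $(t_i)_{i\ne j}$ attain $K'$ and put $t_j=k_j/v_j$, so that $\sum_{i\in\cY}\nu_it_i^2\le2D$. Put $\varepsilon_i=v_it_i$ and $W=\sum_i\varepsilon_i$. Then $\varepsilon_i\le k_i\le k_j=\varepsilon_j$ for all $i$, and $W\ge k_0>0$. For every pair $i<l$ of labels, form a cell $c$ with
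\[
b_{ci}=\frac{v_i\varepsilon_l}{W},\qquad b_{cl}=\frac{v_l\varepsilon_i}{W},\qquad\theta_{ci}=-\theta_{cl}=\frac{\varepsilon_i\varepsilon_l}{W},
\]
all other entries zero, and a leader in $\{i,l\}$. For all cells and labels, $|\theta_{ci}|=t_ib_{ci}$ and $\sum_cb_{ci}\le v_i$, so \eqref{design} holds. The perturbations in each cell sum to zero. Hence the second part of the cost vanishes, and $\mathcal I\le\sum_i(n_i/\pi_i)t_i^2v_i=\sum_i\nu_it_i^2\le2D$. Finally,
\[
\Gamma=\frac1{2W}\sum_i\varepsilon_i(W-\varepsilon_i)\ge\frac{W-\varepsilon_j}{2}=\frac{K'}2.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorems \ref{th:cmpu}, \ref{th:upper} and \ref{th:lower}}

\begin{proof}[Proof of Theorem \ref{th:cmpu}]
Write $\hat R=\hat R_{MPU}$ and $Y=\lambda\hat R_P^+(f^*)-\hat R_N^-(f^*)$. Since $\hat R_{CMPU}=\hat R+[\lambda\hat R_P^+-\hat R_N^-]_+$,
\[
\hat R(\hat f_{CMPU})\le\hat R_{CMPU}(\hat f_{CMPU})\le\hat R_{CMPU}(f^*)=\hat R(f^*)+[Y]_+ .
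\]
Therefore $R(\hat f_{CMPU})-R(f^*)\le Z+[Y]_+$, where
\[
Z=\sup_{f\in\cH}(R-\hat R)(f)-(R-\hat R)(f^*).
\]
As $\hat R$ is unbiased, symmetrizing all observations at once gives $\E Z\le2\mathfrak R$.

Give an observation weight $w=\pi_i/n_i$ if it belongs to the sample of class $i$, and $w=1/n_U$ if it is unlabeled. The squared weights sum to $s_n^2$. Replacing an observation changes $Z$ by at most $4C_\ell w$. By McDiarmid's inequality, $Z\le2\mathfrak R+4C_\delta s_n$ with probability at least $1-\delta/2$. The variable $Y$ has mean $-\alpha^*$ and is a sum of independent terms with ranges of length at most $(1+\lambda)C_\ell w$. By Hoeffding's inequality, $Y\le(1+\lambda)C_\delta s_n-\alpha^*$ with probability at least $1-\delta/2$. A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Write $\Psi=\Psi(D)$. If $\Psi\ge\rho/2$, then $R(\hat g)=\rho\le2\Psi$. Assume $\Psi<\rho/2$. Let $j$ be the selected pivot, so that $\Psi=K_D(\cY\setminus\{j\})+u_j$, and let $g^\circ$ be given by Lemma \ref{l:comp}. Neither depends on the observations. By \eqref{pivot},
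\begin{equation}\label{decomp}
\hat R_j(g)-R(g)=(\hat P_U-P)(1-g_j)+\sum_{i\in\cY\setminus\{j\}}\pi_i(\hat P_i-P_i)(g_j-g_i).
\end{equation}
We show that $g^\circ$ is feasible and that \eqref{decomp} is $\lesssim\Psi$ in absolute value for all feasible $g$.

\emph{The unlabeled term.} It vanishes if $j=\varnothing$. Otherwise $j$ is strictly better than $\varnothing$ in \eqref{psi}, so
\[
u_j<K_D(\cY)-K_D(\cY\setminus\{j\})\le v_j\le m_j.
\]
This means that $D(m_j)<n_Um_j$, and Lemma \ref{l:dev} applies with $r=m_j$. By part (ii), $g^\circ$ satisfies \eqref{c1}. By part (iii), every $g$ satisfying \eqref{c1} has
\[
|(\hat P_U-P)(1-g_j)|=|(\hat P_U-P)\phi_j(g)|\lesssim u_j\le\Psi .
\]

\emph{A class with prior above $1/2$.} Such a term occurs only when $\pi_a>1/2$ and $j\ne a$. In that case $k_a\le\Psi<\rho/2<v_a$. It follows that $a\ne0$, that $D(\rho)<n_a\rho$, and that $k_a=\pi_a\sqrt{\rho D(\rho)/n_a}$. Apply Lemma \ref{l:dev} with $r=\rho$. Since $P_a(1-g_a^\circ)\le R(g^\circ)/\pi_a\le2\rho$, part (ii) shows that $g^\circ$ satisfies \eqref{c2}. Since $g_j\le1-g_a$, constraint \eqref{c2} also implies $\hat P_ag_j\le6\rho$. Use part (iii) for $1-g_a$ and, if $j\ne\varnothing$, for $g_j$. For every feasible $g$ this gives
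\[
\pi_a|(\hat P_a-P_a)(g_j-g_a)|\lesssim k_a\le\Psi .
\]

\emph{The remaining classes.} Let $I=\{i\in\cY\setminus\{j\}:\pi_i\le1/2\}$. Take $S$ from Lemma \ref{l:split} for the number $D(1)$, and note that $K_{D(1)}(I)\le K_D(I)\le\Psi$. For $i\in I$ we have $\pi_i\le2v_i$. The terms of \eqref{decomp} with $i\in S$ therefore total at most $2\sum_{i\in S}\pi_i\le4\Psi$ in absolute value.

For $i\in I\setminus S$ we have $i\ne0$ and $\pi_i^2/n_i\le2v_i^2/\nu_i$. Pool the samples of these classes, with weight $\pi_i/n_i$ on each observation of class $i$. Apply Lemma \ref{l:dev}(i) with each observation's own label and, if $j\ne\varnothing$, again with the label $j$. Uniformly in $g\in\cG_j$,
\[
\Big|\sum_{i\in I\setminus S}\pi_i(\hat P_i-P_i)(g_j-g_i)\Big|\lesssim\sqrt{D(1)\sum_{i\in I\setminus S}\pi_i^2/n_i}\le\sqrt2\,\Psi .
\]

We have used Lemma \ref{l:dev} at most seven times, so all these conclusions hold together with probability at least $1-\delta$. On that event $g^\circ$ is feasible, so $\hat R_j(\hat g)\le\hat R_j(g^\circ)$ and
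\[
R(\hat g)-R(f^*)\le R(\hat g)-R(g^\circ)\le2\sup_{g\text{ feasible}}|\hat R_j(g)-R(g)|\lesssim\Psi.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Put $D=\max\{d,\ln(1/\delta)\}$. Let $q=d$ if $D=d$, and $q=1$ otherwise. Take the design of Lemma \ref{l:design}. We first build $2^q$ distributions on an auxiliary space and then transfer them to $\cX_d$.

\emph{Construction.} The space consists of a point $x_\circ$ and all points $(s,c,l,z)$, where $s\in\{1,\dots,q\}$, $c$ is a cell, $l\in\cY\setminus\{y(c)\}$ and $z\in\{\pm1\}$. At such a point, we raise the base mass of label $l$ until it ties with the leader. Put
\[
\bar b_{cli}=\begin{cases}b_{c,y(c)},&i=l,\\ b_{ci},&i\ne l,\end{cases}
\qquad\omega_{cl}=\frac{\pi_l}{1-\pi_{y(c)}},
\]
so that $\sum_{l\ne y(c)}\omega_{cl}=1$. For $\sigma\in\{\pm1\}^q$, give the point and the label $i$ the joint probability
\[
\mu_i^\sigma(s,c,l,z)=\frac{\omega_{cl}}{4q}\Big(\bar b_{cli}+\frac14\sigma_sz\,\theta_{ci}\Big)\ge0.
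\]
The perturbations cancel on summing over $z$. The total mass assigned to label $i$ is thus independent of $\sigma$, and by \eqref{design} it is
\[
\frac12\sum_{c,l}\omega_{cl}\bar b_{cli}\le\frac12\Big(v_i+\sum_{y\ne i}\frac{\pi_i}{1-\pi_y}v_y\Big)=v_i\le\pi_i.
\]
Put the remaining mass of each label at $x_\circ$. Every $\mu^\sigma$ is then a distribution with exactly the prescribed priors.

\emph{Separation.} The excess of a classifier $f$ over the Bayes risk of $\mu^\sigma$ is
\[
\sum_x\Big(\max_i\mu_i^\sigma(x)-\sum_if_i(x)\mu_i^\sigma(x)\Big),
\]
a sum of non-negative terms. Let $\Delta_s(f,\sigma_s)$ be the part contributed by the points with first coordinate $s$. At $x=(s,c,l,z)$, write $\mu^\pm$ for the vector of masses when $\sigma_s=\pm1$. Then
\[
\sum_if_i(x)(\mu_i^++\mu_i^-)\le\frac{\omega_{cl}}{4q}\,2b_{c,y(c)}.
\]
Using $y(c)$ in one maximum and $l$ in the other, in the better of the two orders, gives
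\[
\max_i\mu_i^++\max_i\mu_i^-\ge\frac{\omega_{cl}}{4q}\Big(2b_{c,y(c)}+\frac14|\theta_{c,y(c)}-\theta_{cl}|\Big).
\]
By \eqref{design}, $|\theta_{c,y(c)}-\theta_{cl}|\ge|\theta_{c,y(c)}|$. Summing over $c,l,z$ yields
\[
\Delta_s(f,+1)+\Delta_s(f,-1)\ge\frac{\Gamma}{8q}.
\]
Given the output $\hat f$ of a learner, let $\hat\sigma_s$ minimize $\Delta_s(\hat f,\cdot)$. Let $F$ be the fraction of indices $s$ with $\hat\sigma_s\ne\sigma_s$. The excess risk of $\hat f$ is then at least $\Gamma F/16$.

\emph{Information.} Let $\sigma$ and $\sigma'$ differ in one coordinate, and write $H^2(Q,Q')=\sum_x(\sqrt{Q(x)}-\sqrt{Q'(x)})^2$. For $|t|\le b$ we have $(\sqrt{b+t}-\sqrt{b-t})^2\le2t^2/b$. Since $\bar b_{cli}\ge b_{ci}$, the class-conditional and marginal distributions satisfy
\[
H^2(P_i^\sigma,P_i^{\sigma'})\le\frac1{16q\pi_i}\sum_c\frac{\theta_{ci}^2}{b_{ci}},\qquad
H^2(P^\sigma,P^{\sigma'})\le\frac1{16q}\sum_c\frac{(\sum_i\theta_{ci})^2}{\sum_ib_{ci}} .
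\]
Both bounds are at most $1/16$ by \eqref{design}. The Hellinger affinity of a single observation is therefore $1-H^2/2\ge e^{-H^2}$. Affinities multiply over independent observations, so the two laws of the entire data have affinity at least $e^{-\mathcal I/(16q)}\ge e^{-3D/(16q)}$. By Le Cam's inequality \cite{tsybakov}, the two error probabilities of any test sum to at least half the squared affinity. For uniformly random $\sigma$, averaging over coordinates gives
\[
\E F\ge\tfrac14e^{-3D/(8q)}.
\]
If $q=D=d$, then $\Pr(F\ge1/16)\ge\frac14e^{-3/8}-\frac1{16}>\frac1{10}\ge\delta$. Otherwise $q=1$ and $D=\ln(1/\delta)$, and $\Pr(F=1)\ge\frac14\delta^{3/8}>\delta$ because $\delta\le1/10$. In both cases there is a $\sigma$ under which, with probability greater than $\delta$, the excess risk is at least
\[
\frac{\Gamma}{256}\ge\frac{\Psi(D)}{768}\ge\frac{\Psi(d+\ln(1/\delta))}{768\sqrt2}\ge\frac{\Psi(d+\ln(1/\delta))}{1100}.
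\]

\emph{Transfer to $\cH_d$.} For $x=(s,c,l,z)$, choose $y_\pm(x)\in\arg\max_i\mu_i^\pm(x)$ and put $\kappa(x)=(s,y_+(x),y_-(x))$. Put $\kappa(x_\circ)=(1,y_\circ,y_\circ)$, where $y_\circ$ is a label of largest mass at $x_\circ$. The map $\kappa$ into $\cX_d$ does not depend on $\sigma$. Extend $\sigma$ arbitrarily to $d$ coordinates. Then $h_\sigma\circ\kappa$ is a Bayes classifier for $\mu^\sigma$.

The risk of any $f$ under the image of $\mu^\sigma$ equals the risk of $f\circ\kappa$ under $\mu^\sigma$. Hence $h_\sigma$ is a Bayes classifier for the image, and the two Bayes risks are equal. A learner on $\cX_d$ induces a learner on the auxiliary space: apply it to the images of the observations, and compose its output with $\kappa$. The excess risks of the two learners have the same distribution, so the bound just proved applies.
\end{proof}

\subsection*{Proof of Propositions \ref{p:cmpu} and \ref{p:vc}}

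\begin{proof}[Proof of Proposition \ref{p:cmpu}]
(i) Let $C=1$, $A=1/(2+2\lambda)$ and $0<\eta<\min\{A,\lambda A\}$. Take three points at which the labels $(0,1)$ have joint masses
\[
(A,\,A-\eta),\qquad(\lambda A,\,\eta),\qquad(0,\,\lambda A).
\]
Both priors are $1/2$. Let $\cH$ consist of the Bayes classifier $f^*=(0,0,1)$ and of $f'=(0,1,1)$. Their pairs $(R_P^+,R_N^-)$ are $(A,0)$ and $(A-\eta,\lambda A)$. By the law of large numbers, their CMPU objectives tend to $1/2$ and $1/2-\eta$. So $f'$ is selected with probability tending to one. Its estimation error is $\lambda A-\eta$, and $\alpha^*=-\lambda A$.

(ii) Let $\pi_0=1/n$ and $\pi_1=\pi_2=(1-1/n)/2$. On $\{x_1,x_2\}$, let $P_0=(1/2,1/2)$, $P_1=(2/3,1/3)$ and $P_2=(1/3,2/3)$. Let $\cH$ consist of the Bayes classifier $f^*=(1,2)$ and of $f'=(2,1)$. The pivot $j=1$ gives
\[
\Psi(D)\le k_0+k_2+u_1\le1/n+2\sqrt{D/n}\le3\sqrt{D/n}.
\]
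Neither classifier predicts $0$, so $\hat R_N^-=\pi_0$ for both. All the objectives in question are therefore strictly increasing functions of $\hat R_P^+$. With probability $\frac13(1-(2/3)^n)>\frac14$, the observation of class $1$ is $x_2$ and some observation of class $2$ is $x_1$. On this event $\hat R_P^+(f')<\pi_1<\hat R_P^+(f^*)$, so $f'$ is selected. Its estimation error is $2\pi_1/3\ge1/4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:vc}]
Let $\cX=\{1,\dots,d\}\times\{1,\dots,M\}$ and $w=1/(d(M+2))$. Give label $1$ mass $w$ at every point. For $\zeta\in\{1,\dots,M\}^d$, give label $0$ mass $2w$ at each point $(s,\zeta_s)$. The Bayes classifier predicts $0$ exactly at these $d$ points. As $\zeta$ varies, these classifiers form a class of VC dimension $d$.

Given $\hat f$, let $\hat\zeta_s$ maximize $\hat f_0(s,\cdot)$. The points with first coordinate $s$ contribute
\[
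w\Big(1-\hat f_0(s,\zeta_s)+\sum_{k\ne\zeta_s}\hat f_0(s,k)\Big)\ge w\,\mathbf 1\{\hat\zeta_s\ne\zeta_s\}
\]
to the excess risk. The law of the positive sample does not depend on $\zeta$. Two marginals whose indices differ only in coordinate $s$ have Kullback--Leibler divergence $2w\ln3$. Take $\zeta$ uniform and condition on its other coordinates. Fano's inequality gives
\[
\Pr(\hat\zeta_s\ne\zeta_s)\ge1-\frac{2n_Uw\ln3+\ln2}{\ln M}\ge1-\frac{2\ln3}{9}-\frac14\ge\frac12 .
\]
The expected excess risk, averaged over $\zeta$, is thus at least $dw/2=\pi_0/4$.
\end{proof}

\end{document}
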